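# Bandits with Graph-based Contexts and Few Labels: Tight Regret under Adaptive Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Fakcharoenphol and Prompak studied stochastic bandits whose contexts are vertices of a graph, with rewards determined by unknown vertex labels. For $K$ arms, $T$ rounds, cutsize $f$ and adversarial contexts, they proved a regret bound of $\tilde O(T^{2/3}K^{1/3}f^{1/3})$. We determine, up to logarithmic factors, the best possible regret when there are $m$ labels and the adversary chooses contexts adaptively. For $m\ge3$ it is
$$\min\{T,\ \sqrt{KfT},\ \sqrt{mKT}+T^{2/3}m^{1/3}f^{1/3}\}$$
on every connected graph with at least $T$ vertices. The lower bound holds even with constant reward gaps. Thus, with few labels, a cube-root rate is the true answer over a polynomial range of parameters. We also determine the regret for two labels, which can be polynomially smaller than for three.

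## 1 Introduction

A social network has many users, but an advertiser usually sorts them into a few types. Friends tend to share a type, and distant communities may share one too. Users also react to what they are shown, so who appears next can depend on the advertiser's earlier choices.

Fakcharoenphol and Prompak [7] model users as the $n$ vertices of a known graph and types as unknown labels. In each round a vertex arrives, the algorithm plays one of $K$ arms, and the reward distribution depends on the arm and the label. On a tree, the *cutsize* $f$ counts the edges that join different labels. Their algorithm has regret $\tilde O(T^{2/3}K^{1/3}f^{1/3})$, or $\tilde O(\sqrt{KfT})$ when the gaps are constant, and it allows adversarial contexts. They note that Exp4 achieves $\tilde O(\sqrt{KfT})$ without gaps.

None of these bounds uses the number $m$ of labels. For i.i.d. contexts and no graph, Lu and Zhang [12] showed that having $m$ labels reduces the regret from $\sqrt{KnT}$ to $\tilde O(\sqrt{m(K+n)T})$. Since a graph lets Exp4 replace $n$ by $f$, one might expect $\sqrt{m(K+f)T}$ here. We show that this fails for adaptive contexts, and we find the correct rate.

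Let $R^*_m$ be the minimax pseudo-regret with at most $m$ labels and cutsize at most $f$, as defined in Section 2. In both theorems, the graph is any connected graph with $n\ge T\ge2$ vertices, and $K\ge2$ and $f\ge3$ are integers.

**Theorem 1.** *For $m\ge3$,*
$$R^*_m=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KfT},\ \sqrt{mKT}+T^{2/3}(mf)^{1/3}\Big\}\Big).$$
*The lower bound holds even if every suboptimal arm has gap at least $1/4$.*

**Theorem 2.** *For two labels,*
$$R^*_2=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KfT},\ \sqrt{(K+f)T}+T^{2/3}\min\{K,f\}^{1/3}\Big\}\Big).$$

When $T\ge K^3f$, three labels are already as hard as arbitrarily many, and the constant-gap bound of [7] is optimal up to logarithms. For shorter horizons the number of labels matters. For example, take $K=T^{1/4}$ and $f=T^{1/2}$, where the general bound of [7] is $T^{11/12}$.

| Number of labels | unrestricted | three | two |
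|---|---|---|---|
| Minimax regret, up to logarithms | $T^{7/8}$ | $T^{5/6}$ | $T^{3/4}$ |

The lower bounds lose only absolute constants. They use the adversary's adaptivity, and we make no lower-bound claim for context sequences fixed in advance. The upper bounds hold for every $n$ and assume that $m$, $f$ and $T$ are known.

Section 2 gives the settings. Sections 3 and 4 prove the two sides of Theorem 1, and Section 5 treats two labels. The algorithms are described for line graphs and extended to all graphs in Section 6. Related work is discussed in Section 7.

## 2 Preliminaries

### 2.1 Settings

An instance on a connected graph $G=(V,E)$ consists of a labeling $y:V\to\{1,\dots,m\}$ and, for each label $\ell$ and arm $i$, a distribution on $[0,1]$ with mean $\mu^\ell_i$. The instance is fixed before play. As in [7], the cutsize of $y$ is the expected number of edges of a uniformly random spanning tree whose endpoints have different labels.

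In round $t$ an adversary, who knows the instance and the past, picks a vertex $s_t$. The algorithm sees $s_t$, plays an arm $I_t$, and receives a fresh reward with mean $\mu^{y(s_t)}_{I_t}$. The pseudo-regret, or simply regret, is
$$\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i^{y(s_t)}-\mu_{I_t}^{y(s_t)}\Big).$$
We define $R_m^*$ as the infimum, over algorithms knowing $G,m,f,K,T$, of the supremum of the regret over adversaries and instances of cutsize at most $f$.

The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda=\lceil10\ln(2nKT)\rceil$. "With high probability" means with probability $1-O(1/T)$. The failure of such an event adds only $O(1)$ to the regret.

### 2.2 Known results

We use the Azuma–Hoeffding inequality and the following form of Freedman's inequality (see [4]).

**Lemma 1.** *Let $X_1,X_2,\dots$ be martingale differences with $|X_s|\le B$, and fix $0<\lambda\le1/B$. With probability at least $1-2e^{-\Lambda}$, for all $t$,*
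$$\Big|\sum_{s\le t}X_s\Big|\le\lambda\sum_{s\le t}\mathbb E[X_s^2\mid\text{past}]+\Lambda/\lambda .$$

The next statement is the high-probability guarantee of Exp4.P, with realized rewards replaced by their means using Azuma–Hoeffding.

**Theorem 3** ([4]). *Let $\Pi$ be a finite set of experts, where expert $e$ recommends an arm $e_t$ based on $s_t$ and the past. Over at most $T$ rounds, Exp4.P satisfies*
$$\mathbb E\max_{e\in\Pi}\sum_t\big(\mu_{e_t}^{y(s_t)}-\mu_{I_t}^{y(s_t)}\big)=O\big(\sqrt{KT\log(|\Pi|T)}\big).$$

On a line, at most $K(nK)^f$ maps from vertices to arms change value at most $f$ times. Theorem 3 therefore gives the upper bound $\tilde O(\sqrt{KfT})$.

## 3 A lower bound for three or more labels

In our construction, each user leaves immediately after being shown one particular arm. That arm is sampled at most once at the vertex. The algorithm therefore cannot tell whether its reward is a fresh coin toss or a coin tossed before the game. In the first case exploration is wasted, while in the second it is necessary.

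Call a vertex *light* if its expected degree in the random spanning tree is at most $3$. These degrees are at least $1$ and sum to $2n-2$, so more than $n/2$ vertices are light. A labeling that is constant outside $z$ light vertices has cutsize at most $3z$.

Under the *base label*, arm $K$ always pays $3/4$ and every other arm pays a fair random bit. For $i<K$ and $b\in\{0,1\}$, the label $(i,b)$ is the same except that arm $i$ always pays $b$. All gaps are at least $1/4$.

**Lemma 2.** *Let $3\le m\le f$, and let $1\le k\le K-1$ and $1\le N\le T/2$ be integers. Put $B=\min\{N,\ k+2mN/f\}$. Then*
$$R^*_m\ge\tfrac1{160}\min\{kN,\ T,\ mT/B\}.$$

*Proof.* Take distinct light vertices $x_0,\dots,x_N$. Draw independent *triggers* $c_1,\dots,c_N$ uniformly from $\{1,\dots,k\}$. For $j=1,\dots,N$ in turn, the adversary presents $x_j$ until arm $c_j$ is played there. Afterwards it presents $x_0$.

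Draw in advance a sequence of fair bits for each vertex and each arm $i<K$, to be used as successive rewards. Let $b_j$ be the first bit of arm $c_j$ at $x_j$. In the *base game*, all vertices have the base label.

For the *planted game*, put $a=\lfloor m/3\rfloor\ge m/5$ and $h=\lfloor f/(3a)\rfloor\ge f/(2m)$. Group $x_1,\dots,x_N$ by trigger, and divide each group into as few chunks of size at most $h$ as possible. There are at most $\min\{N,k+N/h\}\le B$ chunks. Select $a$ of them uniformly at random, or all of them if there are fewer. Give each selected $x_j$ the label $(c_j,b_j)$, and all other vertices the base label.

This uses at most $2a+1\le m$ labels and has cutsize at most $3ah\le f$. Given the triggers, each $x_j$ with $j\ge1$ is selected with probability at least
$$q=\min\{1,\ m/(5B)\}.$$
Conditional on the triggers and the labeling, all bits other than the selected $b_j$ remain independent and fair. So the planted game is a mixture of valid instances. Since $c_j$ is played at most once at $x_j$, *the two games have identical transcripts*.

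Let $Y$ be the number of vertices whose trigger is played. We consider two cases.

Suppose $\Pr(Y=N)\ge1/2$. Fix the bits, the algorithm's coins and $c_1,\dots,c_{j-1}$. These determine the arms that would be played at $x_j$ in the base game if the adversary stayed there until round $T$. Suppose they include $d$ distinct arms of $\{1,\dots,k\}$. Then the trigger is played with probability $d/k$, and the expected number of these arms actually played is
$$\sum_{l=1}^d\Big(1-\frac{l-1}k\Big)\ge\frac d2 .$$
Summing over $j$, the expected number of plays of arms other than $K$ is at least $k\,\mathbb EY/2\ge kN/4$. The regret in the base game is at least $kN/16$.

Suppose instead $\Pr(Y<N)>1/2$. Let $W_j$ count the rounds at $x_j$ in which $c_j$ is not played. When $Y<N$, we have $\sum_{j\ge1}W_j\ge T-N\ge T/2$. Given the triggers, $W_j$, $b_j$ and the selection are independent. If $x_j$ is selected and $b_j=1$, each of these $W_j$ rounds costs at least $1/4$. The regret in the planted game is therefore at least
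$$\frac14\cdot\frac q2\cdot\mathbb E\sum_{j\ge1}W_j\ge\frac{qT}{32}.\qquad\square$$

*Proof of the lower bound in Theorem 1.* First let $m\le f$. It suffices to prove $R_m^*=\Omega(\rho)$ for each of
$$\rho_1=\min\{T,\sqrt{mKT}\},\qquad \rho_2=\min\{T,\sqrt{KfT},T^{2/3}(mf)^{1/3}\}.$$
For $\rho=\rho_1$ put $\kappa=K$, and for $\rho=\rho_2$ put $\kappa=\min\{K,mT/\rho\}$. In both cases $2\le\kappa\le K$. The values $k=\lceil\kappa/2\rceil$ and $N=\lceil\rho/(2\kappa)\rceil$ are allowed in Lemma 2, and $kN\ge\rho/4$.

In the first case, $B\le N\le1+\rho/(2K)\le2mT/\rho$. In the second, $\rho/\kappa=\max\{\rho/K,\rho^2/(mT)\}\le fT/\rho$, so
$$B\le\kappa+\frac{2m}f+\frac{m\rho}{\kappa f}\le\frac{3mT}\rho .$$
Lemma 2 gives $R_m^*\ge\rho/640$ in both cases.

If $m>f$, use only $f$ labels. Then $\rho_1=\min\{T,\sqrt{KfT}\}$, which is at least the claimed rate. $\square$

## 4 An algorithm for line graphs and its analysis

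Pad the line so that $n=2^L$. We use the decomposition of [7], with parameter $D$. Initially the whole line is one active *cell*. Each round is handled by the active cell containing its context. After handling $D$ rounds, a cell with more than one vertex is replaced by its two halves. A cell is *pure* if its vertices share a label, and *mixed* otherwise.

**Lemma 3.** *Suppose the cells have handled at most $t$ rounds, of which at most $t_\ell$ had label $\ell$. Then:*

1. *At most $1+2t/D$ cells have been created.*
2. *At most $fL$ are mixed, and these have handled at most $fLD$ rounds.*
3. *At most $1+2fL+2t_\ell/D$ are pure with label $\ell$.*

*Proof.* Each split takes $D$ rounds. Each cut edge lies in at most $L$ cells. The parent of a pure cell with label $\ell$ is either mixed or has handled $D$ rounds with label $\ell$. $\square$

Our cells draw arms to test from shared urns, and an arm that does well gains a card in an urn. An arm also keeps a card while its test is unfinished. Thus an adversary who interrupts the test of a good arm makes that arm more likely to be tested elsewhere.

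Formally, there are levels $j=0,\dots,J$. Each cell stores a threshold $\theta$, initially $0$, and an arm $g$, initially arbitrary. For each level $j$ it also stores its latest *challenger* and a *champion* with score $\beta_j$. Initially neither exists and $\beta_j=-\infty$.

*Urn $j$* contains one card for each arm. For every cell created so far, active or not, it also contains one card for that cell's level-$j$ champion and one for its level-$j$ challenger.

A cell divides its own rounds into *slots* $k=1,2,\dots$. The level of slot $k$ is the largest $j\le J$ such that $2^j$ divides $k$. A slot of level $j$ lasts $\Lambda(4^j+2^J)$ rounds and proceeds as follows.

1. In its first round, draw a uniformly random card from urn $j$, with replacement. Its arm $c$ becomes the level-$j$ challenger.
2. Play $c$ up to $\Lambda4^j$ times. Abort this *trial* if, after $u$ plays, their average $\hat\mu$ satisfies $\hat\mu+\sqrt{\Lambda/u}<\theta$.
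3. If the trial finishes without being aborted, make two updates. If $\hat\mu-2^{-j}>\theta$, set $\theta=\hat\mu-2^{-j}$ and $g=c$. If $\hat\mu>\beta_j+2\cdot2^{-j}$, make $c$ the champion and set $\beta_j=\hat\mu$.
4. Play $g$ for the rest of the slot.

A round takes $O(\log n+J)$ operations.

### 4.1 Analysis of pseudo-regret

Let $S=1+2T/D$. Each urn has at most $K+2S$ cards.

Let $\mathcal E$ be the event that, in every trial in a pure cell and for every $u$, the average of the first $u$ rewards is within $\sqrt{\Lambda/u}$ of the arm's mean. It holds with high probability. Until $\mathcal E$ is violated, every pure cell satisfies $\theta\le\mu_g\le\mu^*$, where $\mu^*$ is its best mean, and no trial of its best arm is aborted.

The *deficit* of a pure cell is $\mu^*-\theta$, which never increases. A level-$j$ slot in a pure cell is *needy* if the deficit at its start exceeds $4\cdot2^{-j}$. Let $Q_j$ count the needy level-$j$ slots that start before $\mathcal E$ is violated.

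**Lemma 4.** $\mathbb EQ_j\le m(K+2S)\Lambda$.

*Proof.* Fix a label and a best arm $i$ for it. Call a needy level-$j$ slot with this label a *hit* if it draws $i$. We claim that, until $\mathcal E$ is violated, a cell with a hit keeps a card of $i$ in urn $j$ and has no further needy slot of level $j$.

While the trial is unfinished, the challenger card remains. If it finishes, then $\hat\mu\ge\mu^*-2^{-j}$. The old score satisfies $\beta_j\le\theta+2^{-j}<\mu^*-3\cdot2^{-j}$, so $i$ becomes the champion. Later completed trials of level $j$ have averages at most $\mu^*+2^{-j}\le\hat\mu+2\cdot2^{-j}$, so $i$ is never replaced. The deficit also falls to at most $2\cdot2^{-j}$. This proves the claim.

After $h$ hits, each needy slot with this label is therefore a hit with conditional probability at least $(1+h)/(K+2S)$. The expected number of such slots is at most $\sum_{h<T}(K+2S)/(1+h)\le(K+2S)\Lambda$. Sum over the labels. $\square$

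**Theorem 4.** *On a line with at most $m$ labels and cutsize at most $f$, the algorithm, with suitable $D$ and $J$, has regret $\tilde O(\sqrt{mKT}+T^{2/3}(mf)^{1/3})$.*

*Proof.* Mixed cells contribute at most $fLD$. On $\mathcal E$, write the regret of a round in a pure cell as $(\mu^*-\theta)+(\theta-\mu_{I_t})$, with $\theta$ taken at the start of the round.

Consider the first term. Among a cell's first $k$ slots, at most $k/2^j$ have level $j$. These $k$ slots therefore last at most $3\Lambda k2^J$ rounds. The $q$-th slot of level $j$ has index at most $q2^{j+1}$.

If a cell has $q$ needy slots of level $j$, its rounds with deficit above $4\cdot2^{-j}$ all precede its $(q+1)$-st slot of that level. Over all cells, there are thus at most $6\Lambda(Q_j+S)2^{j+J}$ such rounds. Every deficit $d\in[0,1]$ satisfies
$$d\le4\cdot2^{-J}+\sum_{j=0}^J8\cdot2^{-j}\,\mathbf 1\{d>4\cdot2^{-j}\}.$$
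So the first terms sum to at most $4T2^{-J}+48\Lambda2^J\sum_j(Q_j+S)$.

The second term is nonpositive outside trials. Play $u+1$ of a trial occurs only if $\theta-\mu_c\le2\sqrt{\Lambda/u}$. A level-$j$ trial therefore contributes at most $1+4\Lambda2^j\le5\Lambda2^j$, and a cell's first $k$ slots contribute at most $5\Lambda k(J+1)$. At most $S+T/(\Lambda2^J)$ slots are started in total. So the second terms sum to at most $5(J+1)(\Lambda S+T2^{-J})$.

By Lemma 4, for $J=O(\log T)$ the regret is
$$\tilde O\big(T2^{-J}+2^Jm(K+T/D)+fD\big).$$
Take $D=\lceil m^{1/3}(T/f)^{2/3}\rceil$, and take $2^J$ within a factor of two of $\sqrt{T/(m(K+T/D))}$. This gives the claim. If $f>T$ or this square root is below $1$, the trivial bound $T$ suffices. $\square$

## 5 When there are only two labels

In Section 3, the labels $(i,0)$ and $(i,1)$ average exactly to the base label. With two labels this cancellation is unavailable, and the rare label leaves a small bias. We show how long the adversary can hide this bias, and then how an algorithm can find it.

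### 5.1 The lower bound

*Proof of the lower bound in Theorem 2.* We start with the square-root terms. By the proof of [1, Theorem 5.1], giving one uniformly random Bernoulli arm a suitable advantage forces regret $\Omega(\min\{T,\sqrt{KT}\})$. This needs one label.

Next, put independent two-armed copies of that construction on $z=\min\{\lfloor f/3\rfloor,\lfloor T/2\rfloor\}$ light vertices, and present each $\lfloor T/z\rfloor$ times. Let the other arms pay $0$, and give all other vertices one fixed label of the two. This forces regret $\Omega(\sqrt{zT})=\Omega(\min\{T,\sqrt{fT}\})$, which also settles $K=2$.

It remains to prove $R_2^*=\Omega(\rho)$ for $K\ge3$, where
$$\rho=\min\{T,\ \sqrt{KfT},\ T^{2/3}\min\{K,f\}^{1/3}\}.$$
Put $\kappa=\min\{K,T/\rho\}$ and
$$k=\lceil\kappa/4\rceil,\quad N=\lceil\rho/(4\kappa)\rceil,\quad q=\frac\rho{64T},\quad\lambda=\frac1{4k},\quad z=\lfloor f/3\rfloor .$$
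Then $k\le\min\{\kappa,(K-1)/2\}$, $q\le\lambda$, $N\le T/2$, and $\rho/16\le kN\le K+\rho/4$. Using $\rho^3\le KT^2$ and $\rho^2\le\kappa fT$, we also get
$$\frac{q^2kN}{K-1}\le\frac1{256},\qquad\frac{Nq}z\le\frac1{16}.\tag{1}$$

The adversary again presents light vertices $x_1,\dots,x_N$ in turn, and then $x_0$. A *first play* is the first play of a given arm $i<K$ at a given $x_j$, $j\ge1$. The adversary may *flag* a first play. It leaves the vertex after a flag or after $k$ first plays there. We include flags in the transcript.

In *game $0$*, all vertices have the base label, and a first play with reward $1$ is flagged with probability $2\lambda$. The outcomes "reward $0$", "reward $1$, unflagged" and "reward $1$, flagged" have law
$$P=(\tfrac12,\ \tfrac12-\lambda,\ \lambda).$$

In *game $i$*, for $1\le i<K$, each $x_j$ with $j\ge1$ is independently *special* with probability $q$, and special vertices have label $(i,1)$. The first play of $i$ at a special vertex is always flagged. At any other vertex, a first play of $i$ with reward $1$ is flagged with probability $2(\lambda-q)/(1-q)$. Other arms are treated as in game $0$.

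Until $i$ is played at $x_j$, the transcript is independent of whether $x_j$ is special. The first play of $i$ therefore has law
$$P'=\Big(\frac{1-q}2,\ \frac{1+q}2-\lambda,\ \lambda\Big).$$
If the adversary then stays, the vertex is not special. Hence all other steps have the same conditional law as in game $0$.

We have $\mathrm{KL}(P\|P')\le\sum(P-P')^2/P'\le2q^2$, and there are at most $kN$ first plays. By the chain rule, the divergences from game $0$ to the games $i$ sum to at most $2q^2kN$. By Pinsker's inequality, concavity and (1), the total variation distance between the transcripts is at most $1/16$ on average over $i$.

Suppose the adversary leaves $x_N$ with probability at least $1/2$ in game $0$. If $X$ counts first plays, the expected number of departures is at most $(\lambda+1/k)\mathbb EX$. So $\mathbb EX\ge2kN/5$, and the regret is at least $kN/10=\Omega(\rho)$.

Otherwise, let $W_{ij}$ count the rounds at $x_j$ before $i$ is played there, and let $W_i=\sum_{j\ge1}W_{ij}$. If the adversary never leaves $x_N$, every round is counted for at least $K-1-k\ge(K-1)/2$ arms. Thus, on average over $i$, we have $\mathbb E_0W_i\ge T/4$ and $\mathbb E_iW_i\ge3T/16$.

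To enforce the cutsize, modify game $i$ by keeping only its first $z$ special vertices. This changes nothing until the $(z+1)$-st is reached. Let $F_j$ be the event that fewer than $z$ of $x_1,\dots,x_{j-1}$ are special. Whether $x_j$ is special is independent of $(W_{ij},F_j)$. The regret in the modified game is therefore at least
$$\frac q4\,\mathbb E_i\sum_jW_{ij}\mathbf 1_{F_j}\ \ge\ \frac q4\Big(\mathbb E_iW_i-T\,\frac{Nq}z\Big),$$
by Markov's inequality for the number of special vertices. By (1), the average of this over $i$ is at least $qT/32=\Omega(\rho)$. $\square$

### 5.2 Finding an arm that tells the labels apart

We return to line graphs. Write $\delta_i=|\mu_i^1-\mu_i^2|$.

**Lemma 5.** *Let $0<\sigma\le1$, and let $A$ be a set of arms containing one with $\delta_i\ge\sigma$. There is a procedure, given $A$, $\sigma$, $f$ and a bound $H$ on its number of rounds, that plays only arms of $A$ and may stop and return one. With high probability:*

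1. *While it runs, the rarer label appears $\tilde O\big((f+K)/\sigma^2+\sqrt{KH}/\sigma\big)$ times.*
2. *If it returns $i$, then $\delta_i=\Omega(\sigma)$.*

The procedure measures each arm both by isolated plays and by long runs. To hide an arm, the adversary must cut its runs short on one label. The two measurements then mix the labels in different proportions, so they disagree.

*Proof.* Let $C\ge160$ be a sufficiently large absolute integer. Constants hidden by $O(\cdot)$ in this proof do not depend on $C$. Put
$$u_0=\lceil64\Lambda/\sigma^2\rceil,\quad u=Cu_0,\quad D=C\Lambda u,\quad M=(fL+K+1)D+\sqrt{K\Lambda H}/\sigma .$$

*The procedure.* With probability $1/2$, a round is a *probe* and plays a uniformly random arm of $A$. Otherwise it is passed to a cell decomposition with parameter $D$.

Each cell divides its rounds into *readings* of $u$ rounds, each playing a single arm. With probability $1/2$ this arm is uniform in $A$. Otherwise it is drawn from an urn with one card for each arm of $A$ and one for the arm of each unfinished reading. The *weight* $w\le2K$ of a reading, and of each play in it, is the reciprocal of the overall probability of drawing its arm.

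After $t$ rounds, with $r$ denoting rewards, let
$$\bar r_i=\frac{2|A|}t\sum_{\text{probes of }i}r,\qquad Z_i=\sum_{\text{plays of $i$ in readings}}w\,(r-\bar r_i).$$
Stop and return $i$ if either rule applies:

- **(a)** Two readings of $i$ have at least $u_0$ plays each, and the averages of their first $u_0$ rewards differ by more than $\sigma/2$.
- **(b)** $t\ge M$ and $|Z_i|\ge C\sigma M$.

*Estimates.* The following hold with high probability, for all $t$ and all $i\in A$.

Let $t_\ell$ count the rounds so far with label $\ell$. A reading has type $1$, $2$ or $\times$ according as its cell is pure with label $1$, pure with label $2$, or mixed. Let $N_\tau$ count the started readings of type $\tau$. Lemma 3 gives $uN_\times\le M$ and $uN_\ell\le3t_\ell+2M$. Lemma 1, applied to the number of rounds that are not probes, gives $u(N_1+N_2+N_\times)\ge t/4-\Lambda$.

Fix $i$, and let $W_\tau$ be the total weight of its readings of type $\tau$. Each started reading of that type adds to $W_\tau$ a variable in $[0,2K]$ with conditional mean $1$. Lemma 1 with $\lambda=1/(4K)$ gives $|W_\tau-N_\tau|\le N_\tau/2+4K\Lambda$. Consequently
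$$uW_\ell\le5t_\ell+7M,\qquad uW_\times\le6M,\qquad u(W_1+W_2)\ge t/8-9M.\tag{2}$$
Let $U_\ell$ be the total weight of the plays of $i$, within readings, at contexts with label $\ell$. By (2),
$$U_\ell\le5t_\ell+13M.\tag{3}$$

For $t\ge M$ we have $U_1+U_2\le31t$. Consider the two martingales
$$t\bar r_i-t_1\mu_i^1-t_2\mu_i^2,\qquad \sum_{\text{plays of $i$ in readings}}wr-U_1\mu^1_i-U_2\mu_i^2 .$$
Both have increments bounded by $2K$, and for $t\ge M$ both have total conditional variance $O(KH)$. Lemma 1 with $\lambda=\min\{1/(2K),\sqrt{\Lambda/(KH)}\}$ bounds each by $O(\sqrt{K\Lambda H}+K\Lambda)=O(\sigma M)$. Hence, for $t\ge M$,
$$Z_i=(\mu_i^1-\mu_i^2)\,\frac{U_1t_2-U_2t_1}t+O(\sigma M).\tag{4}$$

Finally, by Azuma–Hoeffding, each average used in rule (a) is within $\sigma/8$ of a point between $\mu_i^1$ and $\mu_i^2$. For a reading of type $\ell$, that point is $\mu_i^\ell$.

*Part 1.* Take $i\in A$ with $\delta_i\ge\sigma$, and a time $t\ge M$ at which neither rule applies. Since (a) does not apply, there is a label, say $2$, such that every type-$2$ reading of $i$ has fewer than $u_0$ plays. Thus
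$$U_2\le u_0W_2+uW_\times\le5t_2/C+13M .$$

Order the currently unfinished readings of $i$ by starting time. When the $h$-th was drawn, the urn held at least $h$ cards of $i$ among at most $K+1+2t/D$ cards. Their total weight is therefore at most
$$2\Lambda(K+1+2t/D)\le(2M+4t/C)/u.$$
All type-$2$ readings of $i$ are unfinished. Counting only finished readings of type $1$, we obtain from (2) that
$$U_1\ge t/8-11M-4t/C\ge t/16-11M .$$
It follows that $(U_1t_2-U_2t_1)/t\ge t_2/32-24M$. Since (b) does not apply, (4) gives $t_2=O(CM)$. So $\min\{t_1,t_2\}=O(CM)$ before stopping, and hence also in the stopping round.

*Part 2.* Rule (a) implies $\delta_i\ge\sigma/4$. Suppose rule (b) returns $i$. By (3) and Part 1,
$$|U_1t_2-U_2t_1|/t\le5\min\{t_1,t_2\}+13M=O(CM).$$
Then (4) gives $C\sigma M\le\delta_i\cdot O(CM)+O(\sigma M)$. For large $C$, this implies $\delta_i=\Omega(\sigma)$. $\square$

Once an arm $i$ is returned, it can be used to predict labels. Keep playing $i$, and forecast its reward by exponential weights over the class $\mathcal H$ of functions $V\to\{0,1/T,\dots,1\}$ that change value at most $f$ times.

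For square loss on $[0,1]$, this forecaster's total loss exceeds that of the best function by at most $2\ln|\mathcal H|$ [6, Section 3.3]. Taking expectations, its forecasts $\hat r_t$ satisfy
$$\mathbb E\sum_t\big(\hat r_t-\mu_i^{y(s_t)}\big)^2\le2\ln|\mathcal H|+1=\tilde O(f).$$
Predict the label by comparing $\hat r_t$ with the grid point nearest to $(\mu_i^1+\mu_i^2)/2$. If $\delta_i\ge2/T$, each mistake requires a forecast error of at least $\delta_i/4$. Hence
$$\mathbb E[\text{number of mistakes}]=\tilde O(f/\delta_i^2),\tag{5}$$
which is also trivially true if $\delta_i<2/T$.

We call the procedure of Lemma 5, followed by this forecasting, a *thread* with parameters $(A,\sigma,H)$.

### 5.3 The algorithm and its pseudo-regret

The right scale $\sigma$ and the right threshold are unknown. We run one thread for each scale and let Exp4.P choose among their predictions.

**Theorem 5.** *On a line with two labels and cutsize at most $f$, there is an algorithm with regret $\tilde O(\sqrt{fT}+T^{2/3}K^{1/3})$.*

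*Proof.* Let $\varepsilon$ be the smallest power of two that is at least $\sqrt\Lambda\,\big((K/T)^{1/3}+\sqrt{f/T}\big)$. We prove the bound $\tilde O(\varepsilon T)$, so we may assume $\varepsilon\le1$.

*The algorithm.* First play each arm $\Lambda/\varepsilon^2$ times, at total cost at most $\varepsilon T$. With high probability, each resulting average $v_i$ is within $\varepsilon$ of a point between $\mu_i^1$ and $\mu_i^2$. Condition on such an initial history.

For each $\sigma\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, put $p_\sigma=\varepsilon/(4\sigma)$ and start a thread with
$$A_\sigma=\{i:v_i\ge\max_jv_j-6\sigma\},\qquad H_\sigma=\lceil2p_\sigma T\rceil+2\Lambda=O(p_\sigma T).$$
After seeing a context, declare the round *main* with probability $1/2$, or give it to thread $\sigma$ with probability $p_\sigma$. These probabilities sum to at most $1$. Every round not taken by a running thread is played by Exp4.P.

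An expert specifies a scale, a threshold in $\{0,1/T,\dots,1\}$ and three arms. It recommends the first arm until that thread has returned an arm. Afterwards it recommends the second or the third, according to whether the thread's current forecast at $s_t$ exceeds the threshold. Thus $\log|\Pi|=O(\Lambda)$.

Switch off thread $\sigma$ once it has used $H_\sigma$ rounds, or once
$$\Gamma_\sigma=2p_\sigma\cdot(\text{reward in main rounds})-(\text{reward of thread }\sigma)$$
exceeds $6\varepsilon T$.

*The cost of the threads.* Let $R_0$ be the expected regret in the rounds played by Exp4.P. Rounds are assigned after the context is chosen. By optional stopping, the expected regret of thread $\sigma$ equals $2p_\sigma$ times the expected regret in main rounds while it runs, plus the expectation of $\Gamma_\sigma$ when it ends. This is at most $2p_\sigma R_0+6\varepsilon T+1$.

The total regret is therefore at most $2R_0+\tilde O(\varepsilon T)$. By Theorem 3, it remains to show that the best expert in hindsight has expected regret $\tilde O(\varepsilon T)$.

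*The right scale.* Let $i_1,i_2$ be best arms for the two labels. Put $\delta=\max\{\delta_{i_1},\delta_{i_2}\}$ and $\mu^{\max}=\max_{\ell,i}\mu_i^\ell$. The two optimal means differ by at most $\delta$. Hence $i_1$ and $i_2$ have means at least $\mu^{\max}-2\delta$ under both labels. If $\delta<\varepsilon$, the expert that always recommends $i_1$ suffices.

Otherwise, take the scale $\sigma'$ with $\sigma'\le\delta<2\sigma'$. Since $\max_jv_j\le\mu^{\max}+\varepsilon$, both $i_1$ and $i_2$ lie in $A_{\sigma'}$. So there is a largest scale $\sigma\ge\sigma'$ for which $A_\sigma$ contains an arm with $\delta_i\ge\sigma$.

By maximality, every $i\in A_\sigma$ has $\delta_i<2\sigma$. Both means of such an arm are at least
$$v_i-\varepsilon-2\sigma\ \ge\ \max_jv_j-9\sigma\ \ge\ \mu^{\max}-14\sigma .$$
Each increment of $\Gamma_\sigma$ thus has conditional mean at most $14\sigma p_\sigma=3.5\varepsilon$. With high probability, its accumulated fluctuations stay below $2\sqrt{\Lambda T}\le2\varepsilon T$, and the thread receives fewer than $H_\sigma$ rounds. So with high probability this thread is never switched off.

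*A good expert.* Consider the following expert of scale $\sigma$. During the search, it recommends the best arm of the label that the search sees more often. Afterwards it uses the threshold from (5) and recommends the best arm of the predicted label.

Lemma 5 and (5) bound its label mistakes on the thread's own rounds. To pass to all rounds, note that each round goes to the thread with conditional probability $p_\sigma$. During the search, Lemma 1 shows that with high probability, a label seen $z$ times by the thread has appeared at most $(2z+4\Lambda)/p_\sigma$ times in all. After the search, a mistake is determined before the round is assigned, so the expected count is multiplied by $1/p_\sigma$.

Each mistake costs at most $2\delta<4\sigma$. The expert's expected regret is therefore
$$\tilde O\Big(\frac\sigma{p_\sigma}\Big(\frac{f+K}{\sigma^2}+\frac{\sqrt{KH_\sigma}}\sigma\Big)\Big)=\tilde O\Big(\frac{f+K}\varepsilon+\sqrt{\frac{KT}\varepsilon}\Big)=\tilde O(\varepsilon T),$$
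since $\varepsilon^2T\ge f$ and $\varepsilon^3T\ge K$. $\square$

## 6 General graphs

The lower bounds were proved on arbitrary connected graphs. For the upper bounds, we follow [7]: draw a uniformly random spanning tree $\mathcal T$ and list its vertices in depth-first order. The resulting line has at most twice as many cut edges as $\mathcal T$ [9].

We need a tail bound on the number $F$ of cut edges of $\mathcal T$. For every edge set $E'$, it is known that $\Pr(E'\subseteq\mathcal T)\le\prod_{e\in E'}\Pr(e\in\mathcal T)$ [13, Chapter 4]. Summing over all sets $E'$ of cut edges gives $\mathbb E2^F\le e^f$. Hence $F\le2f+\log_2T$ with probability at least $1-1/T$.

Running the line algorithms with cutsize bound $4f+2\lceil\log_2T\rceil$ therefore preserves their guarantees up to logarithmic factors. Theorems 3 and 4, with the trivial bound $T$, complete Theorem 1. For Theorem 2, use these same bounds when $f\le K$, and use Theorem 5 in place of Theorem 4 when $f>K$.

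## 7 Related work

### 7.1 Comparison to other contextual bandit algorithms

The model and the cell decomposition are from [7], where the $\tilde O(\sqrt{KfT})$ bound from Exp4 and Exp4.P [1, 4] is also observed. Herbster, Pasteris, Vitale and Pontil [10] give efficient algorithms for adversarial bandits on a social network. Theorems 1 and 2 identify, up to logarithms, when having few labels improves on $\sqrt{KfT}$ against adaptive contexts. The use of vertices with small spanning-tree degree in lower bounds follows Cesa-Bianchi, Gentile, Vitale and Zappella [5].

### 7.2 Comparison to other results with few types or few good arms

Lee et al. [11] introduced context-lumpable bandits, in which i.i.d. contexts fall into $m$ unknown classes. Lu and Zhang [12] obtained the optimal rate $\tilde O(\sqrt{m(K+n)T})$. That bound is vacuous when $n\ge T$, and our lower bounds show that $n$ cannot be replaced by $f$ under adaptive arrivals.

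Section 4 borrows from these papers the testing of random arms at several accuracies, and from [12] the early stopping against a baseline. Tests at several scales also appear in Auer, Gajane and Ortner [2]. Our urns are of Pólya type, and the cards for unfinished tests are what make them robust to adaptive arrivals.

When the contexts are time steps, Azizi et al. [3] study sequences of bandit tasks with few optimal arms. Zheng, Luo, Diakonikolas and Wang [16] study comparators that switch among few arms. For sparse losses and constantly many such arms, their upper bound also has a term $T^{2/3}f^{1/3}$, with $f$ counting switches. We assume no sparsity, and the order of our contexts is arbitrary.

### 7.3 Other related lower bounds

Hiding a short period in which a bad arm becomes good is the idea behind the lower bound of Garivier and Moulines [8]. Marinov and Zimmert [14] and Qian and Wei [15] use adversaries that move on once the algorithm explores, to rule out simultaneous guarantees against several benchmarks. Our adversaries build on that idea. The additional difficulty here is that a few reward distributions must be reused at many vertices without revealing which arms they favor. The exact coupling of Section 3 and the flags of Section 5.1 accomplish this.
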